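\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Large deviations for strongly convex stochastic gradient descent
from a single drift inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bajovic, Jakovetic and Kar gave a large deviations upper bound for stochastic
gradient descent (SGD) with a smooth, strongly convex cost and sub-Gaussian
noise whose law may vary with the iterate. We derive the bound from a single
one-step inequality for an explicit test function, a sum of two exponentials.
The argument needs no preliminary high probability bound, no integration of
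tails and no estimates of matrix products. Its remainder term is also free of
the initial iterate. One exponent in the original remainder has to be
corrected: the term that accounts for the variation of the noise law is cubic,
and a scalar Gaussian example shows that the printed quartic version is false.
We prove the corrected theorem under the original assumptions and with the
original constants. The printed version follows as well when the variation is
of second order, in particular when the noise law is fixed.
\end{abstract}

\section{Introduction}

When random vectors $X_k\in\R^d$ converge to a point $x^\star$, a visit to a
closed set $F$ that avoids $x^\star$ becomes unlikely as $k$ grows. A large
deviations upper bound (Dembo and Zeitouni, 1998) measures how unlikely, by
means of one function $I$ that serves all closed sets:
\begin{equation}\label{eq-UB}
\limsup_{k\to\infty}\frac1k\log\PP(X_k\in F)\le-\inf_{x^\star+y\in F}I(y).
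\end{equation}
We study \eqref{eq-UB} for the stochastic gradient descent (SGD) iteration
\begin{equation}\label{eq-SGD}
X_{k+1}=X_k-\alpha_k\bigl(\nabla f(X_k)-Z_k\bigr),\qquad
\alpha_k=\frac{a}{k+b},\qquad k\ge1,
\end{equation}
where $f$ is smooth and strongly convex with minimizer $x^\star$, and $Z_k$ is
the gradient noise.

The main theorem of Bajovic, Jakovetic and Kar (2022, Theorem~1), a paper we
refer to as BJK, asserts \eqref{eq-UB} with $I$ the convex conjugate of a sum of
two functions. The first, $\Psi^\star$, describes the iteration linearized at
$x^\star$. The second is an explicit remainder. Their proof, the only one known
to us, has three stages. It begins with a high probability bound on
$\|X_k-x^\star\|$, obtained from exponential moments of $\|Z_k\|^2$ by an
induction in the manner of Harvey et al.\ (2019). This bound is then integrated
by parts to control an additive error in a recursion for the moment generating
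function of $X_k$. Finally, $\Psi^\star$ is identified through upper and lower
estimates on products of the matrices $\mathrm{Id}-\alpha_l\nabla^2f(x^\star)$
and an exchange of limit and integral.

\textbf{Contributions}. We replace the three stages by one multiplicative drift
inequality for the function
\[
V_l(y)=e^{\eta_l^\top y}+e^{\beta(l+b-1)\|y\|^2},\qquad y=X_l-x^\star,
\]
with $\beta$ and $\eta_l$ given in closed form. The first term is the quantity
we want to estimate, and near $x^\star$ it evolves almost as it would for a
quadratic cost. Far from $x^\star$ it is negligible beside the second term,
whose mean grows by at most a factor $1+O(1/l)$ per step. Thus the sum obeys a
recursion with no additive error, and we never have to estimate the probability
of being far from $x^\star$. Taking logarithms gives a Riemann sum for
$\Psi^\star$.

The theorem of BJK cannot be proved exactly as printed. In one line of its
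proof, a Lipschitz estimate on a ball of radius $\delta$ is recorded with
$\delta^2$ in place of $\delta$, and the square passes into the statement. We
prove the theorem with this exponent corrected and nothing else weakened, and we
show by an example that the correction is necessary.

We keep two ideas from BJK: the reduction to moment generating functions, and
linearization on a ball whose radius is proportional to the dual variable. The
second term of $V_l$ is handled by writing it as a Gaussian average of linear
exponentials. This device is classical. Hsu, Kakade and Zhang (2012) use it for
quadratic forms of sub-Gaussian vectors, and van Parys (2026, Lemma~4) applies
it to the squared distance in a stochastic subgradient method. Altschuler and
Talwar (2022) similarly combine a spherical average of exponentials with the
contraction of a gradient step. What we add is the use of the sum $V_l$, with
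closed-form $\eta_l$, as a single test function.

Several later works address neighbouring questions. Armacki et al.\ (2024, 2026)
obtain large deviations bounds for nonlinear variants of SGD and for non-convex
costs. Hult et al.\ (2025) prove a Laplace principle for stochastic
approximation by weak convergence methods. Chandak (2026) gives an elementary
proof of concentration of the error norm in contractive stochastic
approximation.

Section~\ref{sec-setup} fixes the assumptions and proves two standard facts.
Section~\ref{sec-main} states the main lemma and deduces the theorem.
Section~\ref{sec-Gaussian} presents the Gaussian example, which is verified in
the Appendix and plays no part in the proof of the theorem.
Section~\ref{sec-proof} proves the main lemma, and Section~\ref{sec-concl}
concludes.

\section{Setup and preliminaries}\label{sec-setup}

The assumptions are those of BJK, with the same numbering. The initial iterate
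$X_1$ is deterministic, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{as-f}
The cost $f:\R^d\to\R$ is $\mu$-strongly convex and twice differentiable, and
$g=\nabla f$ is $L$-Lipschitz, with $0<\mu\le L$.
\end{assumption}

\begin{assumption}\label{as-a}
There holds $a\mu>1$.
\end{assumption}

\begin{assumption}\label{as-noise}
Given the past, $Z_k$ has mean zero and a law determined by the value of $X_k$,
in the same way for every $k$.
\end{assumption}

Let $H^\star=\nabla^2f(x^\star)=Q\,\mathrm{diag}(\rho_1,\dots,\rho_d)\,Q^\top$,
with $Q$ orthogonal and $\rho_i\in[\mu,L]$. The error made by linearizing the
gradient is measured by
\[
h(x)=g(x)-H^\star(x-x^\star),\qquad
\overline h(\delta)=\sup_{\|x-x^\star\|\le\delta}\|h(x)\|.
\]
We write $Y_k=X_k-x^\star$ and
\[
\kappa=2a\mu-1,\qquad k_0=\frac{4a^2L^2}{\kappa}.
\]
Note that $k_0\ge(\kappa+1)^2/\kappa\ge\max\{4,\kappa\}$. We allow any
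$b\ge k_0$ in \eqref{eq-SGD}; BJK take $b=k_0$.

\subsection{Distance to solution after a gradient step}

Let $t\ge k_0$, $y\in\R^d$ and $w=y-\frac at\,g(x^\star+y)$. By
Assumption~\ref{as-f}, $y^\top g(x^\star+y)\ge\mu\|y\|^2$ and
$\|g(x^\star+y)\|\le L\|y\|$. Expanding the square and using
$a^2L^2/t\le\kappa/4$, we get
\begin{equation}\label{eq-contract}
t\|w\|^2\le\Bigl(t-2a\mu+\frac{a^2L^2}{t}\Bigr)\|y\|^2
\le\Bigl(t-1-\frac\kappa2\Bigr)\|y\|^2 .
\end{equation}

\subsection{Large deviations preliminaries}

For $\lambda,x\in\R^d$, let
\[
\Lambda(\lambda;x)=\log\E\bigl[e^{\lambda^\top Z_k}\mid X_k=x\bigr],\qquad
\Gamma_k(\lambda)=\E\,e^{\lambda^\top Y_k}.
\]

\begin{assumption}\label{as-Lip}
For some $L_\Lambda\ge0$ and all $\lambda,x,x'$,
\[
|\Lambda(\lambda;x)-\Lambda(\lambda;x')|\le L_\Lambda\|\lambda\|^2\|x-x'\|.
\]
\end{assumption}

\begin{assumption}\label{as-subG}
For some $C_1>0$ and all $\lambda,x$, we have
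$\Lambda(\lambda;x)\le C_1\|\lambda\|^2/2$.
\end{assumption}

The function $\Lambda(\cdot;x)$ is convex and finite, hence continuous. It is
nonnegative by Jensen's inequality, since the noise is centered. We set
\[
\beta=\frac{\kappa}{4a^2C_1},\qquad
\omega(\delta)=\sup_{\|x-x^\star\|\le\delta}\ \sup_{\lambda\ne0}
\frac{\Lambda(\lambda;x)-\Lambda(\lambda;x^\star)}{\|\lambda\|^2}.
\]
Then $0\le\omega(\delta)\le C_1/2$. Assumption~\ref{as-Lip} will be used only
through its consequence $\omega(\delta)\le L_\Lambda\delta$.

The next lemma is the upper bound half of the G\"artner--Ellis theorem. We
include its usual proof.

\begin{lemma}\label{lem-Chernoff}
Let $\Psi:\R^d\to\R$ satisfy
$\limsup_k\frac1k\log\Gamma_k(k\lambda)\le\Psi(\lambda)$ for all $\lambda$. Then
\eqref{eq-UB} holds for every closed $F$, with $I$ the conjugate of $\Psi$, that
is, $I(y)=\sup_\lambda\{\lambda^\top y-\Psi(\lambda)\}$.
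\end{lemma}

\begin{proof}
Take a real number $m<\inf_{F-x^\star}I$. The open sets
$U_\lambda=\{y:\lambda^\top y>\Psi(\lambda)+m\}$ cover $F-x^\star$, and
$\PP(Y_k\in U_\lambda)\le e^{-km+o(k)}$ for each $\lambda$, by Markov's
inequality. The $2d$ sets for which $\pm\lambda$ is a coordinate vector leave
only a compact part of $F-x^\star$ uncovered. Hence finitely many $U_\lambda$
cover $F-x^\star$. Apply the union bound and let $m$ increase to the infimum.
\end{proof}

\section{Large deviations rates for the iterates}\label{sec-main}

\subsection{Main result}

For $\lambda\in\R^d$ and $\theta\in[0,1]$, define
\begin{equation}\label{eq-Psi}
\lambda_\theta=Q\,\mathrm{diag}\bigl(\theta^{a\rho_1-1},\dots,
\theta^{a\rho_d-1}\bigr)Q^\top\lambda,\qquad
\Psi^\star(\lambda)=\int_0^1\Lambda(a\lambda_\theta;x^\star)\,d\theta .
\end{equation}
By Assumption~\ref{as-a}, $\lambda_\theta$ is continuous in $\theta$ and
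$\|\lambda_\theta\|\le\|\lambda\|$. The following lemma, proved in
Section~\ref{sec-proof}, carries the whole argument.

\begin{lemma}\label{lem-main}
Under Assumptions~\ref{as-f}--\ref{as-noise} and~\ref{as-subG}, with $b\ge k_0$,
every $\lambda\in\R^d$ satisfies
\[
\limsup_{k\to\infty}\frac1k\log\Gamma_k(k\lambda)
\le\Psi^\star(\lambda)+r(\lambda),
\]
where
\begin{equation}\label{eq-r}
r(\lambda)=a^2\|\lambda\|^2\,\omega\Bigl(\frac{2\|\lambda\|}{\beta}\Bigr)
+a\|\lambda\|\,\overline h\Bigl(\frac{2\|\lambda\|}{\beta}\Bigr).
\end{equation}
\end{lemma}

The remainder of BJK is expressed through the constants
\begin{align*}
B&=\min\Bigl\{\frac1{k_0\|X_1-x^\star\|},\
\frac{\kappa}{4a^2\max\{C_1,2C_2\}}\Bigr\},\\
\overline\gamma&=\max\Bigl\{1,\ \sqrt{(1-a\mu)^2+a^2(L^2-\mu^2)}\Bigr\},
\end{align*}
where $C_2>0$ satisfies $\E[e^{\|Z_k\|^2/C_2}\mid X_k]\le e$. All we need to
know about them is that $0<B\le\beta$ and $\overline\gamma\ge1$. For $p=1,2$,
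put
\begin{equation}\label{eq-rp}
r_p(\lambda)=a^2L_\Lambda\|\lambda\|^2
\Bigl(\frac{2\overline\gamma\|\lambda\|}{B}\Bigr)^{p}
+a\|\lambda\|\,\overline h\Bigl(\frac{2\overline\gamma\|\lambda\|}{B}\Bigr).
\end{equation}
The remainder printed in BJK is $r_2$, and its corrected form is $r_1$.

\begin{theorem}\label{thm-main}
Let Assumptions~\ref{as-f}--\ref{as-subG} hold, let $b\ge k_0$, and let
$\overline I$ be the conjugate of $\Psi^\star+r$. Then every closed set
$F\subseteq\R^d$ satisfies
\[
\limsup_{k\to\infty}\frac1k\log\PP(X_k\in F)
\le-\inf_{x^\star+y\in F}\overline I(y).
\]
The same is true with $r_1$ in place of $r$. It is true with $r_2$ in place of
$r$ if $\omega(\delta)\le L_\Lambda\delta^2$ for all $\delta$, in particular if
the noise law does not depend on the iterate.
\end{theorem}

\begin{proof}
We have $2\|\lambda\|/\beta\le2\overline\gamma\|\lambda\|/B$, and $\overline h$
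is nondecreasing. So $r\le r_p$ whenever $\omega(\delta)\le L_\Lambda\delta^p$
for all $\delta$, which for $p=1$ follows from Assumption~\ref{as-Lip}. All
three claims now follow from Lemmas~\ref{lem-main} and~\ref{lem-Chernoff}.
\end{proof}

\subsection{Discussion}

\subsubsection{Exponential decay}
Since $\omega\le C_1/2$ and $\overline h(\delta)\le2L\delta$, there is $c>0$
with $\Psi^\star(\lambda)+r(\lambda)\le c\|\lambda\|^2$ for all $\lambda$. Hence
$\overline I(y)\ge\|y\|^2/(4c)$, and the decay rate is positive for every closed
set that avoids $x^\star$.

\subsubsection{The remainder}
Unlike $r_1$ and $r_2$, the function $r$ involves neither $X_1$ nor $C_2$. The
latter constant can grow with the dimension: for standard Gaussian noise one may
take $C_1=1$, whereas Jensen's inequality forces $C_2\ge d$.

The exponent $p=2$ originates in Case~1 of Section~5 of BJK. There the factor
$\|x-x^\star\|$ supplied by Assumption~\ref{as-Lip} is replaced by $\delta^2$ on
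the ball $\|x-x^\star\|\le\delta$. Replacing it by $\delta$ turns $r_2$ into
$r_1$.

\section{Gaussian noise: the cubic term is necessary}\label{sec-Gaussian}

Take $d=1$, $f(x)=x^2/2$, $a=2$, $b=k_0=16/3$, $X_1=1$, and
\begin{equation}\label{eq-example}
Z_k=\sigma(X_k)\,\xi_k,\qquad \sigma(x)=1+\min\{|x|,1\},
\end{equation}
with independent standard normal $\xi_k$. Here
$\Lambda(\lambda;x)=\sigma(x)^2\lambda^2/2$, so
Assumptions~\ref{as-f}--\ref{as-subG} hold with $\mu=L=1$, $L_\Lambda=2$ and
$C_1=4$. Moreover $\overline h\equiv0$ and
$\Psi^\star(\lambda)=\frac23\lambda^2$. Thus $r_1$ is a multiple of
$|\lambda|^3$, and $r_2$ is a multiple of $\lambda^4$.

\begin{proposition}\label{prop-example}
In this example, let $\widetilde r:\R\to[0,\infty)$ satisfy
$\widetilde r(\lambda)=o(|\lambda|^3)$ as $\lambda\to0$, and let $I$ be the
conjugate of $\Psi^\star+\widetilde r$. Then \eqref{eq-UB} fails for some
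half-line $F=[z,\infty)$. In particular, it fails for $\widetilde r=r_2$.
\end{proposition}

The proof, a change of measure, is in the Appendix.

\section{Proof of Lemma~\ref{lem-main}}\label{sec-proof}

The case $\lambda=0$ is trivial. Fix $\lambda\ne0$ and $k\ge2$, and put
\[
\delta=\frac{2\|\lambda\|}{\beta},\qquad
\psi(\theta)=\Lambda(a\lambda_\theta;x^\star)+r(\lambda)\ge0 .
\]
For $1\le l\le k$, let
\[
t_l=l+b-1,\qquad \eta_l=t_l\,\lambda_{t_l/t_k},\qquad
V_l(y)=e^{\eta_l^\top y}+e^{\beta t_l\|y\|^2}.
\]
We claim that, for $1\le l<k$,
\begin{equation}\label{eq-drift}
\E\bigl[V_{l+1}(Y_{l+1})\mid X_l\bigr]
\le\exp\Bigl(\psi\Bigl(\frac{t_{l+1}}{t_k}\Bigr)+\frac{K}{t_{l+1}}\Bigr)V_l(Y_l).
\end{equation}
Here and below, $K,K_1,K_2,K_3$ are nonnegative constants that may depend on
$\lambda$ and the problem parameters, but not on $k$, $l$ or the iterate.

Condition on $X_l=x=x^\star+y$, and write $\E_x$ for the conditional
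expectation. Abbreviate $t=t_{l+1}$ and $\theta=t/t_k$, so that
\[
t_l=t-1,\qquad \eta_{l+1}=t\lambda_\theta,\qquad
Y_{l+1}=w+\frac atZ_l,\qquad w=y-\frac at\,g(x).
\]

\emph{The quadratic term.} Let $G$ be an independent standard normal vector in
$\R^d$, so that $e^{\|v\|^2/2}=\E_G\,e^{G^\top v}$ for all $v$. Let
$q=2\beta a^2C_1/t=\kappa/(2t)\le1/2$. By Tonelli's theorem and
Assumption~\ref{as-subG},
\begin{align}
\E_x\,e^{\beta t\|Y_{l+1}\|^2}
&=\E_G\,\E_x\,e^{\sqrt{2\beta t}\,G^\top Y_{l+1}}
\le\E_G\,e^{\sqrt{2\beta t}\,G^\top w+q\|G\|^2/2}\nonumber\\
&=(1-q)^{-d/2}\,e^{\beta t\|w\|^2/(1-q)}
\le\Bigl(1+\frac{K_1}{t}\Bigr)e^{\beta t_l\|y\|^2}.\label{eq-quad}
\end{align}
The last step uses \eqref{eq-contract} and $t-1-\kappa/2\le(1-q)(t-1)$.

\emph{The linear term.} By the definition of $\Lambda$,
\[
\E_x\,e^{\eta_{l+1}^\top Y_{l+1}}=e^{A},\qquad
A=\eta_{l+1}^\top w+\Lambda(a\lambda_\theta;x).
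\]

\emph{Case 1: $\|y\|\le\delta$.} Substituting $g(x)=H^\star y+h(x)$ gives
\[
A=\Bigl(\eta_{l+1}-\frac atH^\star\eta_{l+1}\Bigr)^{\!\top}y
+\Bigl[\Lambda(a\lambda_\theta;x)-a\lambda_\theta^\top h(x)\Bigr].
\]
The square bracket is at most $\psi(\theta)$, by \eqref{eq-r} and
$\|\lambda_\theta\|\le\|\lambda\|$. In the eigenbasis of $H^\star$, the $i$-th
coordinate of $\eta_l$ equals that of $\eta_{l+1}$ multiplied by
$(1-1/t)^{a\rho_i}=1-a\rho_i/t+O(t^{-2})$. Since
$\|\eta_{l+1}\|\le t\|\lambda\|$, the vector in parentheses is $\eta_l+O(1/t)$,
uniformly in $k$. Therefore
\begin{equation}\label{eq-in}
e^A\le e^{\psi(\theta)+K_2/t}\,e^{\eta_l^\top y}.
\end{equation}

\emph{Case 2: $\|y\|>\delta$.} Now $\|\lambda\|\le\beta\|y\|/2$. Also
$\|w\|\le\|y\|$ by \eqref{eq-contract}, and $t\ge4$. Hence
\[
\eta_{l+1}^\top w\le\frac{\beta t}{2}\|y\|^2
\le\beta t_l\|y\|^2-\frac{\beta t}{4}\delta^2,
\]
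and Assumption~\ref{as-subG} yields
\begin{equation}\label{eq-out}
e^A\le e^{a^2C_1\|\lambda\|^2/2-\beta\delta^2t/4}\,e^{\beta t_l\|y\|^2}
\le\frac{K_3}{t}\,e^{\beta t_l\|y\|^2}.
\end{equation}

Add \eqref{eq-quad} to whichever of \eqref{eq-in} and \eqref{eq-out} applies.
Because $\psi\ge0$, this proves \eqref{eq-drift} with $K=K_1+K_2+K_3$.

Now take expectations in \eqref{eq-drift} and iterate. Since
$\eta_k=t_k\lambda$, we have $\Gamma_k(t_k\lambda)\le\E\,V_k(Y_k)$. Since
$k\le t_k$, Jensen's inequality gives the first step in
\[
\frac1k\log\Gamma_k(k\lambda)\le\frac1{t_k}\log\Gamma_k(t_k\lambda)
\le\frac1{t_k}\sum_{l=2}^k\psi\Bigl(\frac{t_l}{t_k}\Bigr)
+\frac{K\log k+\log V_1(Y_1)}{t_k}.
\]
The last fraction tends to zero, because $\|\eta_1\|\le b\|\lambda\|$ keeps
$V_1(Y_1)$ bounded in $k$. The term before it is a Riemann sum, of mesh $1/t_k$
on $[b/t_k,1]$, for the function $\psi$, which is continuous on $[0,1]$. It
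converges to $\int_0^1\psi(\theta)\,d\theta=\Psi^\star(\lambda)+r(\lambda)$.
\qed

\section{Conclusions}\label{sec-concl}

The large deviations upper bound for strongly convex SGD follows from the
one-step inequality \eqref{eq-drift} and Markov's inequality. Away from the
minimizer, the proof uses only the contraction \eqref{eq-contract} and the
sub-Gaussian bound. Near the minimizer, it uses only the moduli $\overline h$
and $\omega$. When the noise varies with the iterate as in
Assumption~\ref{as-Lip}, its contribution to the remainder is of third order,
and this order cannot be improved.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Altschuler, J.~M. and K.~Talwar (2022). Concentration of the Langevin
algorithm's stationary distribution. arXiv:2212.12629.
\item Armacki, A., D.~Bajovic, D.~Jakovetic, S.~Kar and A.~H. Sayed (2026).
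Tight long-term tail decay of (clipped) SGD in non-convex optimization.
arXiv:2602.05657.
\item Armacki, A., S.~Yu, D.~Bajovic, D.~Jakovetic and S.~Kar (2024). Large
deviation upper bounds and improved MSE rates of nonlinear SGD: heavy-tailed
noise and power of symmetry. arXiv:2410.15637.
\item Bajovic, D., D.~Jakovetic and S.~Kar (2022). Large deviations rates for
stochastic gradient descent with strongly convex functions. arXiv:2211.00969.
Conference version in \emph{AISTATS 2023}, PMLR 206, 10095--10111. Statements
and numbering quoted here are those of the arXiv version.
\item Chandak, S. (2026). Concentration and mean-square bounds for contractive
stochastic approximation: a unified elementary approach. arXiv:2607.17595.
\item Dembo, A. and O.~Zeitouni (1998). \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer.
\item Harvey, N.~J.~A., C.~Liaw, Y.~Plan and S.~Randhawa (2019). Tight analyses
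for non-smooth stochastic gradient descent. \emph{Conference on Learning
Theory}, PMLR 99.
\item Hsu, D., S.~M. Kakade and T.~Zhang (2012). A tail inequality for quadratic
forms of subgaussian random vectors. \emph{Electronic Communications in
Probability} 17, no.~52.
\item Hult, H., A.~Lindhe, P.~Nyquist and G.-J. Wu (2025). A weak convergence
approach to large deviations for stochastic approximations. arXiv:2502.02529.
\item van Parys, B.~P.~G. (2026). A stochastic subgradient method with optimal
failure exponent. arXiv:2609.37425.
\end{list}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop-example}]
Choose $\varepsilon\in(0,3/4]$ with $\widetilde r(\varepsilon)<\varepsilon^3$,
and let $z=\frac43\varepsilon+\varepsilon^2$. Taking $\lambda=\varepsilon$ in
the definition of the conjugate,
\[
\inf_{y\ge z}I(y)\ge\varepsilon z-\tfrac23\varepsilon^2-\widetilde r(\varepsilon)
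>\tfrac23\varepsilon^2 .
\]
It therefore suffices to prove
\begin{equation}\label{eq-lower}
\liminf_{k\to\infty}\frac1k\log\PP(X_k\ge z)\ge-\tfrac23\varepsilon^2 .
\end{equation}

Fix $k$ and put $m_l=2\varepsilon l/k$. Let $\widetilde\PP$ be the law under
which the variables $\zeta_l=\xi_l-m_l$, $1\le l<k$, are independent standard
normal, and let $\widetilde\E$ be its expectation. With $s_l=(l+b-1)(l+b-2)$,
the iteration reads
\[
s_{l+1}X_{l+1}=s_lX_l+2(l+b-1)\,\sigma(X_l)\,(m_l+\zeta_l).
\]
Summing, and using $X_1>0$ and $b\ge1$, we obtain for $1\le j\le k$
\begin{equation}\label{eq-boot}
X_j\ge\frac{4\varepsilon}{k s_j}\sum_{l<j}l^2\sigma(X_l)+M_j,\qquad
M_j=\frac2{s_j}\sum_{l<j}(l+b-1)\,\sigma(X_l)\,\zeta_l .
\end{equation}
Under $\widetilde\PP$ the summands of $M_j$ are martingale differences, and
$\sigma\le2$. Hence $\widetilde\E M_j^2=O(1/j)$. Here and below the implied
constants do not depend on $j$ or $k$.

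We use \eqref{eq-boot} twice. First, $\sigma\ge1$ and
$s_j^{-1}\sum_{l<j}l^2=j/3+O(1)$ give
\[
X_j\ge\frac{4\varepsilon j}{3k}-R_j,\qquad\text{where } R_j\ge0
\text{ and }\widetilde\E R_j=O(j^{-1/2}).
\]
Since $4\varepsilon j/(3k)\le1$, it follows that
$\sigma(X_j)\ge1+4\varepsilon j/(3k)-R_j$. Second, insert this bound into
\eqref{eq-boot} at time $k$. As $\sum_{l<k}l^3=k^4/4+O(k^3)$, we get
\[
X_k\ge\tfrac43\varepsilon+\tfrac43\varepsilon^2-R,\qquad\text{where } R\ge0
\text{ and }\widetilde\E R=O(k^{-1/2}).
\]
By Markov's inequality, $\widetilde\PP(X_k\ge z)\to1$.

The log-likelihood ratio is
\[
\ell=\log\frac{d\widetilde\PP}{d\PP}
=\sum_{l<k}\Bigl(m_l\zeta_l+\frac{m_l^2}{2}\Bigr).
\]
Under $\widetilde\PP$ it has mean $\frac23\varepsilon^2k+O(1)$ and variance
$O(k)$. By Chebyshev's inequality, the event
$E_k=\{X_k\ge z,\ \ell\le\frac23\varepsilon^2k+k^{2/3}\}$ satisfies
$\widetilde\PP(E_k)\to1$. Finally,
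\[
\PP(X_k\ge z)\ge\widetilde\E\bigl[e^{-\ell}\,\mathbf 1_{E_k}\bigr]
\ge e^{-\frac23\varepsilon^2k-k^{2/3}}\,\widetilde\PP(E_k),
\]
which proves \eqref{eq-lower}.
\end{proof}

\end{document}
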